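\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\wtheta}{\widetilde{\theta}}
\newcommand{\hz}{\widehat{z}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{exams}[lemma]{Examples}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{rems}[lemma]{Remarks}

\title[Population loss with bias: a short proof]{Shallow ReLU networks with bias:\\
A short proof of the formula for the loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A short proof is given of Field's formula (2026) for the population loss of a
shallow student-teacher ReLU network with bias. There are two steps. First, an
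identity for the bivariate normal density is integrated over a quadrant; its five
terms give the five terms of the formula. Second, the one probability that remains
is expressed through Owen's $T$-function by multiplying both biases by $t$ and
differentiating in $t$. Nothing about $T$ is assumed beyond its definition, and
neither step depends on the signs of the biases. Parallel rows and the gradient are
also treated.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

For Gaussian inputs, the loss of a shallow student-teacher ReLU network is a finite
linear combination of values of the kernel
\[
f(\ww,\vv)=\E_{\xx\sim\mathcal N(0,I_d)}
\big[\sigma(\ww\xx-\beta)\,\sigma(\vv\xx-\gamma)\big],
\qquad \sigma(t)=\max\{0,t\}.
\]
When the biases $\beta,\gamma$ vanish, $f$ was computed by Cho \& Saul~\cite{ChoSaul}
and its gradient is in Brutzkus \& Globerson~\cite{BG}. In order to study families
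of spurious minima in biased networks, Field~\cite{Field} recently gave a formula
for arbitrary biases in terms of Owen's $T$-function. His derivation
\cite[\S\S3--6]{Field} integrates five monomials separately over a wedge and quotes
the hardest integral from \cite{Przemo} or Owen's tables~\cite{Owen1980}. The
formula appears after extensive cancellation.

There are other routes. The reduction of $f$ to a bivariate normal probability
follows from the truncated moments of Rosenbaum~\cite{Rosenbaum} and
Tallis~\cite{Tallis}, which Kan \& Robotti~\cite{KR} obtain by a recursion based on
integration by parts. In machine learning, closed forms for the biased kernel appear
in Martinelli \emph{et al.}~\cite[Appendix C.3]{Martinelli}, in Mobahi \&
Bartlett~\cite[Appendix E.3.2]{MB}, and in Kuang \& Lin~\cite[Appendix E]{KL}, who
take a limit of the GeLU kernel. The expression of the bivariate normal probability
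by functions of two variables is due to Nicholson~\cite{Nicholson} and
Owen~\cite{Owen1956}.

The shortest proof of Field's formula that we can assemble from these sources runs
as follows. Compute three truncated moments, add them and cancel. Next prove, or
quote, Owen's formula for the bivariate normal probability. That formula contains a
constant depending on the signs of the biases (see \cite[(13)]{Komelj}), which has
to be converted case by case into inverse tangents. Finally, treat zero biases
separately.

The proof given here replaces all of this by two computations of a few lines each.
In the first, the integrand is written as a sum of five terms whose integrals are
already the five terms of the answer. No separate moments are computed and nothing
cancels. In the second, both biases are multiplied by $t\in[0,1]$. This leaves the
second argument of each $T$-function unchanged, so a single differentiation in $t$
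identifies the probability. The inverse tangents are just the values of $2\pi T$ at
$t=0$. Owen's formula is not used, and there are no sign cases and no limits at zero
bias.

\begin{rems}
(1) The formula is not new, and the ingredients of the proof are classical. The
relations \eqref{eq:stein} below are the density form of Stein's
identity~\cite{Stein} and also underlie \cite{KR}; our first step is a shorter
arrangement of that method. The derivative \eqref{eq:dT} of $T$ is standard (see
\cite[(32)]{Komelj}). The second step, where the larger saving is made, is an
analytic substitute for the dissection into right triangles that goes back to
\cite{Nicholson,Owen1956}. For equal biases, the corresponding differentiation along
the diagonal is in Meyer~\cite[(3.19)--(3.21)]{Meyer}, who refers to Steck \&
Owen~\cite{SteckOwen}. None of these results is assumed below.\\
(2) The numerical study of families of critical points in the second half of
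\cite{Field} is not considered here.
\end{rems}

The sections are arranged as follows. Section~\ref{sec:background} fixes notation
and disposes of parallel rows. The two steps of the proof are in
Sections~\ref{sec:integral} and~\ref{sec:owen}. They are combined in
Section~\ref{sec:formula}, where Field's formula is stated in full
(Theorem~\ref{thm:main}). Section~\ref{sec:gradient}, which is not needed for the
theorem, gives the gradient.

\section{Background on the loss and bias}\label{sec:background}

\subsection{The loss}
Weights are row vectors and the input $\xx\sim\mathcal N(0,I_d)$ is a column vector.
The student has rows $\ww^i$ and biases $\beta_i$; the teacher has rows $\vv^j$ and
biases $\gamma_j$. As in \cite{Field}, all rows are non-zero. Expansion of the square
gives
\begin{equation}\label{eq:loss}
\begin{aligned}
\mathcal L&=\frac12\,\E\Big(\sum_i\sigma(\ww^i\xx-\beta_i)
 -\sum_j\sigma(\vv^j\xx-\gamma_j)\Big)^2\\
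&=\frac12\sum_{i,j}f(\ww^i,\ww^j)-\sum_{i,j}f(\ww^i,\vv^j)
 +\frac12\sum_{i,j}f(\vv^i,\vv^j),
\end{aligned}
\end{equation}
where each row carries its own bias. Output weights, if present, only multiply the
terms. It is therefore enough to find $f$.

\subsection{Notational conventions}
Let $\theta\in[0,\pi]$ be the angle between $\ww$ and $\vv$, and put
\[
c=\cos\theta,\quad s=\sin\theta,\quad
\overline\ww=\frac{\ww}{\|\ww\|},\quad \overline\vv=\frac{\vv}{\|\vv\|},\quad
a=\frac{\beta}{\|\ww\|},\quad b=\frac{\gamma}{\|\vv\|}.
\]
The normalized biases $a,b$ are written $\overline\beta,\overline\gamma$ in
\cite{Field}. The variables $X=\overline\ww\xx$ and $Y=\overline\vv\xx$ are standard
normal with correlation $c$. We may thus take $X=cY+sZ$, with $Z$ standard normal
and independent of $Y$. By positive homogeneity of $\sigma$,
\[
f(\ww,\vv)=\|\ww\|\|\vv\|\,F,\qquad F=\E\big[\sigma(X-a)\sigma(Y-b)\big].
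\]
The standard normal density and tail are
\[
\varphi(t)=\frac{e^{-t^2/2}}{\sqrt{2\pi}},\qquad
Q(t)=\int_t^\infty\varphi(u)\,du=\frac12\erfc\Big(\frac{t}{\sqrt2}\Big).
\]

\subsection{Parallel rows}

\begin{lemma}\label{lem:parallel}
If $\theta=0$, $M=\max\{a,b\}$ and $m=\min\{a,b\}$, then
\[
F=(ab+1)Q(M)-m\varphi(M).
\]
If $\theta=\pi$, then $F=0$ for $a+b\ge0$, while for $a+b\le 0$
\[
F=(ab-1)\big[Q(b)-Q(-a)\big]-b\varphi(a)-a\varphi(b).
\]
\end{lemma}

\begin{proof}
Since $\varphi'(y)=-y\varphi(y)$,
\[
(y-a)(y-b)\varphi(y)=(ab+1)\varphi(y)+\frac{d}{dy}\big[(a+b-y)\varphi(y)\big].
\]
If $\theta=0$, then $X=Y$; integrate over $y>M$. If $\theta=\pi$, then $X=-Y$;
replace $a$ by $-a$ in the identity, multiply by $-1$ and integrate over $b<y<-a$,
a range which is empty when $a+b\ge0$.
\end{proof}

\begin{rem}
For $\theta=\pi$, the expression printed in \cite[Lemma 3.6(1)]{Field} is too small
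by a factor of $2$. The general formula in \cite{Field} is not affected.
\end{rem}

\section{Evaluation of the defining integral}\label{sec:integral}

From now on $\theta\in(0,\pi)$. The density of $(X,Y)$ is
\begin{equation}\label{eq:rho}
\rho(x,y)=\frac1s\,\varphi(y)\,\varphi\Big(\frac{x-cy}{s}\Big)
=\frac{1}{2\pi s}\exp\Big(-\frac{x^2-2cxy+y^2}{2s^2}\Big),
\end{equation}
which is symmetric in $x$ and $y$. With subscripts denoting partial derivatives,
$s^2\rho_x=(cy-x)\rho$ and $s^2\rho_y=(cx-y)\rho$. Equivalently,
\begin{equation}\label{eq:stein}
x\rho=-\rho_x-c\rho_y,\qquad y\rho=-c\rho_x-\rho_y.
\end{equation}
Every integrand in this section is a polynomial times $\rho$. Hence the order of
integration is immaterial and there are no boundary terms at infinity.

Let $D=[a,\infty)\times[b,\infty)$ and let $P=P(a,b)=\int_D\rho$ be the probability
that both neurons are active. Set
\[
z=\frac{a-cb}{s},\qquad \hz=\frac{b-ca}{s}.
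\]
Both $P_b$ and $\int_D\rho_y$ equal $-\int_a^\infty\rho(x,b)\,dx$. By \eqref{eq:rho}
and symmetry,
\begin{equation}\label{eq:edges}
P_b=\int_D\rho_y=-\varphi(b)Q(z),\qquad P_a=\int_D\rho_x=-\varphi(a)Q(\hz).
\end{equation}
In particular, $P$ is a $C^1$ function of $(a,b)$.

\begin{prop}\label{prop:five}
$F=abP+cP+bP_a+aP_b+s^2\rho(a,b)$.
\end{prop}

\begin{proof}
Multiply $(x-a)(y-b)=ab+(y-b)x-ay$ by $\rho$ and use \eqref{eq:stein}:
\[
(x-a)(y-b)\rho=ab\rho-c(y-b)\rho_y+b\rho_x+a\rho_y-(y-ca)\rho_x .
\]
Integrate over $D$. The left side gives $F$, and the five terms on the right give
the five terms of the statement, in order. For the second, integrate by parts in
$y$. For the third and fourth, use \eqref{eq:edges}. For the last, integrate in $x$
to get
\[
\int_b^\infty(y-ca)\rho(a,y)\,dy=-s^2\int_b^\infty\rho_y(a,y)\,dy=s^2\rho(a,b).
\qedhere
\]
\end{proof}

\section{Owen's $T$-function and the angle $\wtheta$}\label{sec:owen}

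Owen's function~\cite{Owen1956} is
\[
T(h,m)=\frac1{2\pi}\int_0^m\frac{e^{-h^2(1+u^2)/2}}{1+u^2}\,du,\qquad h,m\in\R.
\]
Thus $2\pi T(0,m)=\tan^{-1}(m)$, and differentiation under the integral sign gives
\begin{equation}\label{eq:dT}
\frac{\partial T}{\partial h}(h,m)=-\varphi(h)\int_0^m h\varphi(hu)\,du
=-\frac12\varphi(h)\big[1-2Q(mh)\big].
\end{equation}
Define
\[
N(h,q)=\tan^{-1}(q/h)-2\pi T(h,q/h)\quad(h\ne0),\qquad N(0,q)=0.
\]
Then, for all real $h,q$,
\begin{equation}\label{eq:N}
N(h,q)=\pi\int_0^1h\varphi(th)\big[1-2Q(tq)\big]\,dt.
\end{equation}
Indeed, both sides vanish if $h=0$. Otherwise, by \eqref{eq:dT}, the right side is
$-2\pi\int_0^1\frac{d}{dt}T(th,q/h)\,dt=2\pi T(0,q/h)-2\pi T(h,q/h)$.

Let $\wtheta$ be $\pi$ times the probability that exactly one of the two neurons is
active:
\begin{equation}\label{eq:wtheta}
\wtheta=\wtheta(a,b)=\pi\big[Q(a)+Q(b)-2P(a,b)\big].
\end{equation}

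\begin{prop}\label{prop:angle}
For all $a,b\in\R$, $\;\wtheta=\theta-N(a,\hz)-N(b,z)$.
\end{prop}

\begin{proof}
At zero bias, exactly one neuron is active on two opposite sectors of angle $\theta$
in the plane spanned by $\ww,\vv$. By rotational invariance of the Gaussian,
$\wtheta(0,0)=\theta$. Replacing $(a,b)$ by $(ta,tb)$ replaces $(z,\hz)$ by
$(tz,t\hz)$, and so \eqref{eq:edges} gives
\[
\frac{d}{dt}\wtheta(ta,tb)
=-\pi a\varphi(ta)\big[1-2Q(t\hz)\big]-\pi b\varphi(tb)\big[1-2Q(tz)\big].
\]
Integrate from $0$ to $1$ and apply \eqref{eq:N}.
\end{proof}

\section{The formula for $f(\ww,\vv)$}\label{sec:formula}

\begin{thm}[{Field \cite[\S\S5--6]{Field}}]\label{thm:main}
Let $\ww,\vv$ be non-zero rows at angle $\theta\in(0,\pi)$, with arbitrary
normalized biases $a,b\in\R$. Put
\[
z=a\csc\theta-b\cot\theta,\quad \hz=b\csc\theta-a\cot\theta,\quad
k=\frac{a^2-2ab\cos\theta+b^2}{2\sin^2\theta}.
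\]
Then
\begin{align*}
f(\ww,\vv)={}&\frac{\|\ww\|\|\vv\|(ab+\cos\theta)}{2\pi}
\left(\frac\pi2\Big[\erfc\Big(\frac a{\sqrt2}\Big)
 +\erfc\Big(\frac b{\sqrt2}\Big)\Big]-\wtheta\right)\\
&-\frac{\|\ww\|\|\vv\|}{2\sqrt{2\pi}}
\left[b\,e^{-a^2/2}\erfc\Big(\frac{\hz}{\sqrt2}\Big)
 +a\,e^{-b^2/2}\erfc\Big(\frac z{\sqrt2}\Big)\right]\\
&+\frac{\|\ww\|\|\vv\|}{2\pi}\,e^{-k}\sin\theta,
\end{align*}
where
\[
\wtheta=\theta
-\Big[\tan^{-1}\Big(\frac{\hz}{a}\Big)-2\pi T\Big(a,\frac{\hz}{a}\Big)\Big]
-\Big[\tan^{-1}\Big(\frac zb\Big)-2\pi T\Big(b,\frac zb\Big)\Big].
\]
In the last formula, the first bracket is zero if $a=0$ and the second is zero if
$b=0$.
\end{thm}

\begin{proof}
In Proposition~\ref{prop:five}, substitute $2\pi P=\pi[Q(a)+Q(b)]-\wtheta$ from
\eqref{eq:wtheta}, the values of $P_a,P_b$ from \eqref{eq:edges}, and
$s^2\rho(a,b)=se^{-k}/(2\pi)$ from \eqref{eq:rho}. Then multiply by
$\|\ww\|\|\vv\|$. The formula for $\wtheta$ is Proposition~\ref{prop:angle}.
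\end{proof}

Theorem~\ref{thm:main} and Lemma~\ref{lem:parallel} give every term of the loss
\eqref{eq:loss}.

\begin{rems}
(1) Field defines $\wtheta$ as
\[
\sqrt{\frac\pi2}\int_b^\infty e^{-y^2/2}\erf\Big(\frac{a-cy}{s\sqrt2}\Big)\,dy
+\frac\pi2\erfc\Big(\frac a{\sqrt2}\Big).
\]
This agrees with \eqref{eq:wtheta} for all $a,b$, because $\erf(t/\sqrt2)=1-2Q(t)$
and $P=\int_b^\infty\varphi(y)Q\big((a-cy)/s\big)\,dy$.\\
(2) The description of $\wtheta$ as a probability explains its symmetry in $a,b$ and
shows that $0\le\wtheta\le\pi$.\\
(3) By \eqref{eq:N}, $N/(2\pi)$ is the signed Gaussian measure of the triangle with
vertices $(0,0),(h,0),(h,q)$, which is Nicholson's function $V$~\cite{Nicholson}.
The integrand in \eqref{eq:N} is entire in $(h,q)$, and hence so is $N$. Thus the
four discontinuous terms noted in \cite[\S5]{Field} form two pairs, each real
analytic on $\R^2\times(0,\pi)$.
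\end{rems}

\begin{exams}
(1) If $a=b=0$, then $\wtheta=\theta$ and we recover the formula of Cho \& Saul,
$2\pi F=\sin\theta+(\pi-\theta)\cos\theta$.\\
(2) If $b=0$ and $a\neq0$, as for a bias free teacher, then $\hz/a=-\cot\theta$ and
$\wtheta=\frac\pi2+2\pi T(a,-\cot\theta)$.
\end{exams}

\section{Gradient of $f(\ww,\vv)$}\label{sec:gradient}

The derivatives can be found without differentiating the formula of
Theorem~\ref{thm:main}. As in \cite{Field}, the independent variables are $\ww$ and
the normalized bias $a$.

\begin{prop}[{cf.~\cite[Lemma 8.1, Proposition 9.1]{Field}}]
For $\theta\in(0,\pi)$,
\begin{align*}
\frac{\partial f}{\partial a}
&=\|\ww\|\|\vv\|\big[bP-c\,\varphi(a)Q(\hz)-\varphi(b)Q(z)\big],\\
\frac{\partial f}{\partial\ww}
&=\|\vv\|\big[(F-cP)\,\overline\ww+P\,\overline\vv\big].
\end{align*}
\end{prop}

\begin{proof}
Write $X=cY+sZ$. Since $\sigma$ is Lipschitz and $X\ne a$ almost surely, dominated
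convergence allows us to differentiate $F$ under the expectation in $a$ and in
$\theta$. By \eqref{eq:stein} and \eqref{eq:edges},
\[
F_a=-\int_D(y-b)\rho=bP+cP_a+P_b,
\]
which is the first formula. Next, $\partial X/\partial\theta=cZ-sY=(cX-Y)/s$, so
\[
F_\theta=\int_D(y-b)\,\frac{cx-y}{s}\,\rho=s\int_D(y-b)\rho_y=-sP
\]
(an instance of Price's theorem~\cite{Price}). The second formula now follows from
$f=\|\ww\|\|\vv\|F$ and the gradients
\[
\frac{\partial\|\ww\|}{\partial\ww}=\overline\ww,\qquad
\frac{\partial\theta}{\partial\ww}=\frac{c\,\overline\ww-\overline\vv}{s\|\ww\|}.
\qedhere
\]
\end{proof}

\begin{rem}
By Lemma~\ref{lem:parallel}, a diagonal term of \eqref{eq:loss} is
$f(\ww,\ww)=\|\ww\|^2[(a^2+1)Q(a)-a\varphi(a)]$. Its derivatives in $\ww$ and $a$
are $2[(a^2+1)Q(a)-a\varphi(a)]\ww$ and $2\|\ww\|^2[aQ(a)-\varphi(a)]$. Summing in
\eqref{eq:loss} then gives the gradient of $\mathcal L$ wherever no student row is
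parallel to another row of either network.
\end{rem}

\end{document}
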